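# A Corrected Stationary Condition for Borwein Proper Efficient Solutions with Vanishing Constraints, and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huang and Zhu (2022) stated a necessary stationary condition for Borwein proper efficient solutions of locally Lipschitz multiobjective problems with vanishing constraints. We show by a counterexample that their theorem is false as printed, and we give a short proof of a corrected version. Assuming only their ε proper Abadie data qualification and closedness of the constraint cone, every Borwein proper efficient solution is stationary, provided that each constraint acting locally as an equality is given two multipliers. Their limiting hypothesis (Y) is not needed, and every objective multiplier is at least ε. Their printed conclusion follows under an additional condition on the subdifferentials of these constraints, which holds when the constraints are absent or continuously differentiable. We also give a short proof of their sufficient condition for convex objectives and ∂-quasi-convex constraints.

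**Keywords:** Borwein proper efficient solution; vanishing constraints; stationary condition; Clarke subdifferential; counterexample

**MSC:** 90C46

## 1. Introduction

A multiplier rule for a multiobjective problem says most when every objective receives a positive weight. Pareto efficiency does not guarantee such weights, which is one reason for the notions of proper efficiency due to Kuhn and Tucker [1], Geoffrion [2], and Borwein [3].

We study Borwein's notion for the multiobjective program with vanishing constraints (MMPVC)

$$
\begin{aligned}
\min\ & f(x):=(f_1(x),\dots,f_p(x))\\
\text{s.t. }\ & h_i(x)\ge 0,\quad h_i(x)g_i(x)\le 0,\quad i\in I,
\end{aligned}
$$

where $I:=\{1,\dots,m\}$, $J:=\{1,\dots,p\}$, $p>1$, and $f_j,h_i,g_i:\mathbb R^n\to\mathbb R$. Near a feasible point at which $h_i=0$ and $g_i>0$, the $i$th pair of constraints amounts to the equality $h_i(x)=0$. These indices need special care when $h_i$ is nonsmooth.

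Vanishing constraints go back to Achtziger and Kanzow [4]. Kazemi and Kanzi [5] treated nonsmooth data, and Sadeghieh et al. [6] treated several nonsmooth objectives. Li [7] obtained positive objective multipliers for ordinary inequality constraints by using the core of a convex hull. Building on these works, Huang and Zhu [8] introduced the ε-core of the objective subdifferentials and the ε proper Abadie data qualification (ε-PADQ). Their main result [8] (Theorem 1) derives a "strictly strong stationary condition" from Borwein proper efficiency, ε-PADQ, closedness of a cone, and a limiting hypothesis (Y).

**That theorem cannot be proved as printed, because it is false** (Example 1). The last step of its proof merges the multipliers of $\partial h_i$ and $-\partial h_i$, which is not valid for general sets. Our Theorem 1 proves the inclusion that precedes this step, without (Y) and with all objective weights at least ε. It also recovers the printed conclusion under a condition (M) that permits the merging.

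The proof in [8] separates the $1/k$-core from the constraint cone for every large $k$, normalizes the separating vectors, passes to a limit, and invokes (Y) and a separate lemma. We separate once, at the given ε. The reason this suffices is that the ε-core contains the average of any selection of objective subgradients. A separating direction is therefore already a strict descent direction for some objective.

The remaining ingredients are known. Excluding descent directions and then separating is the classical scheme of [1,2]; Goberna and Kanzi [9] (Theorem 2) use it for weak efficiency, with the whole convex hull in place of the ε-core. Our difference quotient argument is that of [8] (Lemma 3), which follows [7]. Related statements for proper efficiency appear in [10] (Section 5) and [11] (Lemma 3.1). Two multipliers for a nonsmooth equality have been used before, for instance in [12]. We know of no earlier correction or shorter proof of the theorem in [8].

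Section 2 collects the tools. Section 3 contains the corrected theorem, the counterexample, and the sufficient condition. No result of [8] is used in the proofs.

## 2. Preliminaries

For $\Omega\subseteq\mathbb R^n$, put

$$
\Omega^-:=\{d\mid\langle a,d\rangle\le0\ \ \forall a\in\Omega\},\qquad
\Omega^\sharp:=\{d\mid\langle a,d\rangle<0\ \ \forall a\in\Omega\},
$$

and $\operatorname{cone}(\Omega):=\{ta\mid t\ge0,\ a\in\Omega\}$. Let $K(\Omega)$ be the set of finite nonnegative combinations of points of $\Omega$. Thus $K(\Omega)=\operatorname{cone}(\operatorname{co}(\Omega))$ for nonempty $\Omega$, and $K(\emptyset)=\{0\}$. A nonempty convex set $C$ satisfies

$$
sC+tC=(s+t)C\qquad\text{for } s,t\ge0. \tag{1}
$$

The contingent cone $T(\Omega,\bar x)$ consists of all $d$ for which there are $t_k\downarrow0$ and $d_k\to d$ with $\bar x+t_kd_k\in\Omega$.

For a function $\psi$ that is Lipschitz near $\bar x$, the upper and Clarke directional derivatives are

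$$
\psi'(\bar x;d):=\limsup_{t\downarrow0}\frac{\psi(\bar x+td)-\psi(\bar x)}{t},\qquad
\psi^\circ(\bar x;d):=\limsup_{x\to\bar x,\ t\downarrow0}\frac{\psi(x+td)-\psi(x)}{t}.
$$

Clearly $\psi'(\bar x;d)\le\psi^\circ(\bar x;d)$. The Clarke subdifferential is $\partial\psi(\bar x):=\{\xi\mid\langle\xi,d\rangle\le\psi^\circ(\bar x;d)\ \forall d\}$.

**Lemma 1** ([13], Chapter 2)**.** *Let $\psi$ be Lipschitz near $\bar x$.*

*(i) The set $\partial\psi(\bar x)$ is nonempty, compact and convex, and $\psi^\circ(\bar x;d)=\max\{\langle\xi,d\rangle\mid\xi\in\partial\psi(\bar x)\}$.*

*(ii) We have $\partial(-\psi)(\bar x)=-\partial\psi(\bar x)$. If $\psi$ is convex, $\partial\psi(\bar x)$ is the subdifferential of convex analysis. If $\psi$ is $C^1$ near $\bar x$, it is $\{\nabla\psi(\bar x)\}$.*

**Definition 1.** *A function $\psi$ that is Lipschitz near $\bar x$ is ∂-quasi-convex at $\bar x$ if $\psi(x)\le\psi(\bar x)$ implies $\langle\xi,x-\bar x\rangle\le0$ for all $\xi\in\partial\psi(\bar x)$.*

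We use the standard separation theorem in the following form.

**Lemma 2.** *If $D\subseteq\mathbb R^n$ is nonempty, compact and convex, $K$ is a closed convex cone, and $0\notin D+K$, then $D^\sharp\cap K^-\ne\emptyset$.*

**Proof.** Let $-d\neq0$ be the point of least norm in the closed convex set $D+K$. Then $\langle a+tb,d\rangle\le-\|d\|^2$ for all $a\in D$, $b\in K$ and $t\ge0$. Take $t=0$, and then let $t\to\infty$. □

## 3. Main Results

Let $S$ be the feasible set of MMPVC. We fix $\bar x\in S$ and assume throughout that all $f_j,h_i,g_i$ are Lipschitz near $\bar x$. The index sets we need are

$$
\begin{aligned}
I_{+0}&:=\{i\mid h_i(\bar x)>0,\ g_i(\bar x)=0\}, &
I_{0+}&:=\{i\mid h_i(\bar x)=0,\ g_i(\bar x)>0\},\\
I_{00}&:=\{i\mid h_i(\bar x)=0,\ g_i(\bar x)=0\}, &
I_{0-}&:=\{i\mid h_i(\bar x)=0,\ g_i(\bar x)<0\},
\end{aligned}
$$

and $I_0:=I_{0+}\cup I_{00}\cup I_{0-}$.

**Definition 2** ([8])**.** *The point $\bar x$ is a Borwein proper efficient solution, written $\bar x\in\Xi_B$, if*

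$$
\operatorname{cl}\big(\operatorname{cone}(f(S)-f(\bar x))\big)\cap(-\mathbb R^p_+)=\{0\}.
$$

*It is a local one if this holds with $S\cap U$ in place of $S$ for some neighborhood $U$ of $\bar x$.*

For $0<\varepsilon<1/p$, put

$$
\begin{aligned}
D_\varepsilon&:=\Big\{\sum_{j\in J}\lambda_j\xi_j\ \Big|\ \xi_j\in\partial f_j(\bar x),\ \lambda_j\ge\varepsilon,\ \sum_{j\in J}\lambda_j=1\Big\},\\
A&:=\{d\in T(S,\bar x)\mid f_j'(\bar x;d)\le0\ \ \forall j\in J\},\\
\mathcal L&:=\bigcup_{i\in I_{0+}}\partial h_i(\bar x)\ \cup\bigcup_{i\in I_0}\big(-\partial h_i(\bar x)\big)\ \cup\bigcup_{i\in I_{+0}}\partial g_i(\bar x).
\end{aligned}
$$

The set $D_\varepsilon$ is the ε-core of [8]. It is a continuous image of a nonempty compact set, and it is convex by (1). Since $p>1$, the set $A$ is the one written $\bigcap_{j\in J}A_j(\bar x)$ in [8].

**Definition 3** ([8])**.** *MMPVC satisfies ε-PADQ at $\bar x$ if $D_\varepsilon^\sharp\cap\mathcal L^-\subseteq A$.*

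**Definition 4.** *The point $\bar x$ is split stationary if there are $\lambda_j>0$ with $\sum_j\lambda_j=1$ and $\alpha_i,\beta_i,\gamma_i\ge0$ such that*

$$
0\in\sum_{j\in J}\lambda_j\partial f_j(\bar x)+\sum_{i\in I_{0+}}\alpha_i\partial h_i(\bar x)-\sum_{i\in I_0}\beta_i\partial h_i(\bar x)+\sum_{i\in I_{+0}}\gamma_i\partial g_i(\bar x). \tag{2}
$$

*It is strictly strong stationary if there are $\lambda_j,\gamma_i$ as above and real numbers $\zeta_i$, nonnegative for $i\in I_{00}\cup I_{0-}$, such that*

$$
0\in\sum_{j\in J}\lambda_j\partial f_j(\bar x)-\sum_{i\in I_0}\zeta_i\partial h_i(\bar x)+\sum_{i\in I_{+0}}\gamma_i\partial g_i(\bar x). \tag{3}
$$

Condition (3) is system (6)–(9) of [8], with the multipliers that must vanish left out. It is the case of (2) in which $\alpha_i\beta_i=0$ for all $i\in I_{0+}$.

Theorem 1 of [8] asserts that (3) holds whenever $\bar x\in\Xi_B$, $K(\mathcal L)$ is closed, ε-PADQ holds at $\bar x$, and

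**(Y)** every limit of a sequence of unit vectors $v_k\in D_{1/k}^\sharp$ lies in $\bigcup_{j\in J}(\partial f_j(\bar x))^\sharp$.

All the analysis needed for the corrected theorem is in the next lemma.

**Lemma 3.** *Let $\bar x\in\Xi_B$ and $0<\varepsilon<1/p$, and let $L\subseteq\mathbb R^n$ be any set with $K(L)$ closed. Then*

$$
D_\varepsilon^\sharp\cap L^-\subseteq A\quad\Longleftrightarrow\quad 0\in D_\varepsilon+K(L).
$$

**Proof.** Assume the inclusion, and suppose that $0\notin D_\varepsilon+K(L)$. Lemma 2 gives $d\in D_\varepsilon^\sharp\cap L^-\subseteq A$. Choose $t_k\downarrow0$ and $d_k\to d$ with $\bar x+t_kd_k\in S$. Since $f$ is Lipschitz near $\bar x$, the vectors

$$
\frac{f(\bar x+t_kd_k)-f(\bar x)}{t_k}=\frac{f(\bar x+t_kd)-f(\bar x)}{t_k}+O(\|d_k-d\|)
$$

are bounded. Any cluster point $y$ lies in $\operatorname{cl}(\operatorname{cone}(f(S)-f(\bar x)))$ and satisfies $y_j\le f_j'(\bar x;d)\le0$ for all $j$. As $\bar x\in\Xi_B$, we get $y=0$. By Lemma 1(i), there are therefore $\xi_j\in\partial f_j(\bar x)$ with

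$$
\langle\xi_j,d\rangle=f_j^\circ(\bar x;d)\ge f_j'(\bar x;d)\ge y_j=0,\qquad j\in J.
$$

Their average $\frac1p\sum_j\xi_j$ belongs to $D_\varepsilon$, which contradicts $d\in D_\varepsilon^\sharp$.

Conversely, let $0=a+b$ with $a\in D_\varepsilon$ and $b\in K(L)$. Any $d\in D_\varepsilon^\sharp\cap L^-$ would give $0=\langle a,d\rangle+\langle b,d\rangle<0$, so this intersection is empty. □

To pass from (2) to (3), we use the following condition.

**(M)** For each $i\in I_{0+}$, the set $\mathbb R\,\partial h_i(\bar x):=\{t\xi\mid t\in\mathbb R,\ \xi\in\partial h_i(\bar x)\}$ is a linear subspace.

It holds if $I_{0+}=\emptyset$. It also holds if, for each $i\in I_{0+}$, either $h_i$ is $C^1$ near $\bar x$ or $0$ is in the relative interior of $\partial h_i(\bar x)$. It does not restrict the objectives, the $g_i$, or the remaining $h_i$.

**Theorem 1.** *Let $\bar x\in\Xi_B$ and $0<\varepsilon<1/p$, and suppose that $K(\mathcal L)$ is closed.*

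*(i) MMPVC satisfies ε-PADQ at $\bar x$ if and only if $\bar x$ is split stationary with $\lambda_j\ge\varepsilon$ for all $j\in J$.*

*(ii) If ε-PADQ and (M) hold at $\bar x$, then $\bar x$ is strictly strong stationary with $\lambda_j\ge\varepsilon$ for all $j\in J$.*

**Proof.** (i) By Lemma 3, ε-PADQ is equivalent to $0\in D_\varepsilon+K(\mathcal L)$. In a nonnegative combination of points of $\mathcal L$, use (1) to collect the terms from each of the convex sets that make up $\mathcal L$. This shows that $0\in D_\varepsilon+K(\mathcal L)$ is exactly (2) with all $\lambda_j\ge\varepsilon$.

(ii) Choose subgradients realizing (2). An index $i\in I_{0+}$ contributes $\alpha_iu_i-\beta_iv_i$ with $u_i,v_i\in\partial h_i(\bar x)$. By (M), this vector belongs to $-\zeta_i\partial h_i(\bar x)$ for some real $\zeta_i$. For $i\in I_{00}\cup I_{0-}$, take $\zeta_i:=\beta_i$. □

The next example shows that (Y) cannot replace (M).

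**Example 1 (counterexample to Theorem 1 of [8]).** Let $n=p=2$, $m=1$, $\bar x=(0,0)$, and

$$
\begin{aligned}
&f_1(x)=x_1-2x_2, && f_2(x)=2x_1-x_2,\\
&h_1(x)=x_1^2+\max\{x_1,0\}+\max\{x_2,0\},\qquad && g_1(x)=1.
\end{aligned}
$$

We check each hypothesis of that theorem.

- We have $S=\{x\mid h_1(x)=0\}=\{0\}\times(-\infty,0]$, so $f(S)-f(\bar x)=\{t(2,1)\mid t\ge0\}$. Hence $\bar x\in\Xi_B$.
- We have $I_{0+}=\{1\}$, and the convex function $h_1$ has $\partial h_1(\bar x)=[0,1]^2$. Thus $K(\mathcal L)=\mathbb R^2$, which is closed.
- Since $\mathcal L^-=\{0\}$ and $0\notin D_\varepsilon^\sharp$, ε-PADQ holds for every $\varepsilon\in(0,1/2)$.
- Put $a_1=(1,-2)$ and $a_2=(2,-1)$, and let unit vectors $v_k\in D_{1/k}^\sharp$ converge to $v$. The set $D_{1/k}$ is a segment whose endpoints tend to $a_1$ and $a_2$, so $\langle a_j,v\rangle\le0$ for $j=1,2$. One of these inequalities is strict, because $v\ne0$ and $a_1,a_2$ form a basis. Thus (Y) holds.

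Condition (3), however, would require

$$
(\lambda_1+2\lambda_2,\ -2\lambda_1-\lambda_2)\in\zeta_1[0,1]^2 .
$$

The two coordinates on the left have a negative product, whereas those of any point on the right have a nonnegative product. So (3) fails. In agreement with Theorem 1(i), condition (2) holds:

$$
\tfrac12(1,-2)+\tfrac12(2,-1)+\tfrac32(0,1)-\tfrac32(1,0)=(0,0).
$$

**Remark 1.** The proof in [8] reaches (2) and then sets $\zeta_i=\beta_i-\alpha_i$ for $i\in I_{0+}$. This uses $\alpha C-\beta C\subseteq(\alpha-\beta)C$ for $C=\partial h_i(\bar x)$. For $\alpha=\beta>0$, that inclusion fails unless $C$ is a singleton. Example 1 shows that no other choice of $\zeta_i$ repairs the step.

**Remark 2.** In Theorem 1(ii), condition (M) cannot be replaced by a weaker condition on the individual sets $\partial h_i(\bar x)$, $i\in I_{0+}$. Let $C$ be any nonempty compact convex set for which $\mathbb RC$ is not a subspace, and pick $a\in\operatorname{span}(C)\setminus\mathbb RC$. Take $\bar x=0$ and

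$$
f_1=f_2=\langle a,\cdot\rangle,\quad h_1=\max_{c\in C}\langle c,\cdot\rangle,\quad g_1=1,\quad h_2=-\|\cdot\|^2,\quad g_2=-1 .
$$

Then $S=\{0\}$, $I_{0+}=\{1\}$, $\partial h_1(0)=C$, and $K(\mathcal L)=\operatorname{span}(C)$. Since $D_\varepsilon=\{a\}$, Lemma 3 gives ε-PADQ. But (3) would force $a\in\mathbb RC$.

One can also keep conclusion (3) and correct the qualification instead, by fixing a sign for each equality. For $\sigma\in\{-1,1\}^{I_{0+}}$, put

$$
\mathcal L_\sigma:=\bigcup_{i\in I_{0+}}\sigma_i\partial h_i(\bar x)\ \cup\bigcup_{i\in I_{00}\cup I_{0-}}\big(-\partial h_i(\bar x)\big)\ \cup\bigcup_{i\in I_{+0}}\partial g_i(\bar x).
$$

**Corollary 1.** *Let $\bar x\in\Xi_B$, and suppose that every $K(\mathcal L_\sigma)$ is closed. Then $\bar x$ is strictly strong stationary if and only if $D_\varepsilon^\sharp\cap\mathcal L_\sigma^-\subseteq A$ for some $\sigma$ and some $\varepsilon\in(0,1/p)$.*

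**Proof.** By (1), strictly strong stationarity means that $0\in D_\varepsilon+K(\mathcal L_\sigma)$ for some $\sigma$ and $\varepsilon$. Apply Lemma 3. □

The next two examples show that removing (Y) is a real gain and that closedness cannot be removed from Theorem 1. In both, $\bar x=(0,0)$, $0<\varepsilon<1/2$, and $I_{0+}=\emptyset$.

**Example 2** (data from [8], Example 2)**.** Let $f(x)=(x_1,\ x_1+x_2^2)$, $h_1(x)=x_1$ and $g_1(x)=x_2$. Since $f(S)\subseteq\mathbb R^2_+$, we have $\bar x\in\Xi_B$. Here $D_\varepsilon=\{(1,0)\}$ and $\mathcal L=\{(-1,0)\}$, so $K(\mathcal L)$ is closed and $D_\varepsilon^\sharp\cap\mathcal L^-=\emptyset$. Hence Theorem 1(ii) applies. The vectors $v_k=(-1/k,-\sqrt{1-k^{-2}})$ show that (Y) fails.

**Example 3.** Let $f(x)=(x_1,x_1)$, $h_1(x)=x_2-\|x\|$ and $g_1(x)=-1$. Then $S=\{0\}\times\mathbb R_+$ and $f(S)=\{0\}$, so $\bar x\in\Xi_B$. The set $\mathcal L$ is the closed unit disc centered at $(0,-1)$. Thus $\mathcal L^-=\{0\}\times\mathbb R_+$ and $K(\mathcal L)=\{z\mid z_2<0\}\cup\{0\}$. Since $D_\varepsilon=\{(1,0)\}$, ε-PADQ holds. However, (2) fails, because $(-1,0)\notin K(\mathcal L)$.

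Finally, we turn to sufficiency. Theorem 2 of [8] is correct, and it is the case $\alpha_i\beta_i=0$ of the following result. The proof is the familiar weighted-sum argument (compare [2]).

**Theorem 2.** *Suppose that $\bar x\in S$ is split stationary and that every $f_j$ is convex. Suppose also that the functions*

$$
h_i\ \ (\alpha_i>0),\qquad -h_i\ \ (\beta_i>0),\qquad g_i\ \ (\gamma_i>0) \tag{4}
$$

*are ∂-quasi-convex at $\bar x$.*

*(i) The point $\bar x$ is a local Borwein proper efficient solution.*

*(ii) If all $\alpha_i$ and $\gamma_i$ vanish, then $\bar x\in\Xi_B$.*

**Proof.** For (i), choose a neighborhood $U$ of $\bar x$ on which $g_i>0$ for $i\in I_{0+}$ and $h_i>0$ for $i\in I_{+0}$. For (ii), take $U=\mathbb R^n$. In either case, each function in (4) vanishes at $\bar x$ and is nonpositive on $S\cap U$.

Write (2) as $\sum_j\lambda_j\xi_j+b=0$, where $\xi_j\in\partial f_j(\bar x)$ and $b$ is a nonnegative combination of subgradients at $\bar x$ of the functions in (4). For $x\in S\cap U$, convexity and ∂-quasi-convexity give

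$$
\langle\lambda,f(x)-f(\bar x)\rangle\ge\sum_{j\in J}\lambda_j\langle\xi_j,x-\bar x\rangle=-\langle b,x-\bar x\rangle\ge0 .
$$

Hence $\operatorname{cl}(\operatorname{cone}(f(S\cap U)-f(\bar x)))$ lies in the half-space $\{y\mid\langle\lambda,y\rangle\ge0\}$. Since every $\lambda_j$ is positive, this half-space meets $-\mathbb R^p_+$ only at the origin. □

## 4. Conclusions

The necessary condition printed in [8] can fail when a nonsmooth constraint acts locally as an equality. With two multipliers for each such constraint, it follows from a single separation, without (Y). More precisely, at a Borwein proper efficient solution with closed constraint cone, ε-PADQ is equivalent to split stationarity with all objective weights at least ε. The printed conclusion then follows from ε-PADQ under (M). When the cones $K(\mathcal L_\sigma)$ are closed, Corollary 1 characterizes exactly when it holds.

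## Abbreviations

| Abbreviation | Meaning |
|---|---|
| MMPVC | Multiobjective mathematical program with vanishing constraints |
| PADQ | Proper Abadie data qualification |
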